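\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Disjoint Stable Matchings without the Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ganesh, HV, Nimbhorkar and Philip showed that a largest collection of pairwise edge-disjoint stable matchings of a bipartite instance with strict, possibly incomplete, preference lists can be found in linear time. We give a short proof of this theorem from the definitions. Earlier proofs rest on the lattice of stable matchings. Ours follows a single run of deferred acceptance and maintains one invariant: after $i$ matchings have been output, the stable matchings in which a given man's partner has already rejected him can all be hit by at most $i$ edges. For instances with at least one edge, the same invariant gives the unweighted case of the min--max theorem of Fleiner, Frank and Kir\'aly.
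\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of \textsc{Stable Matching} is a finite simple bipartite graph $G=(V,E)$ in which every vertex ranks its neighbors in a strict order. We call the vertices on one side \emph{men} and those on the other \emph{women}. The graph need not be complete, and the sides may differ in size. For a matching $N$, we write $N(v)$ for the partner of $v$. If $v$ is unmatched, we put $N(v)=\bot$ and rank $\bot$ below all neighbors of $v$.

\begin{definition}[Stable matching]
An edge $mw$ \emph{blocks} a matching $N$ if $m$ prefers $w$ to $N(m)$ and $w$ prefers $m$ to $N(w)$. A matching that no edge blocks is \emph{stable}.
\end{definition}

The deferred acceptance algorithm of Gale and Shapley~\cite{GS} finds one stable matching in linear time. When an assignment has to be made several times and no pair may be repeated, one needs several stable matchings that are pairwise \emph{disjoint} as sets of edges.

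\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textsc{Disjoint Stable Matchings}\\
\textbf{Input:} An instance $G$ and an integer $\ell$.\\
\textbf{Task:} Find $\ell$ pairwise disjoint stable matchings of $G$, or report that this is impossible.
\end{minipage}}
\medskip

We give a new proof of the main theorem of Ganesh, HV, Nimbhorkar and Philip. Running times refer to the usual unit-cost RAM.

\begin{theorem}[{\cite[Theorem~1.1]{GHNP}}]\label{thm:main}
For every instance $G=(V,E)$ of \textsc{Stable Matching}, a maximum-size collection of pairwise disjoint stable matchings can be computed in $O(|V|+|E|)$ time. In particular, \textsc{Disjoint Stable Matchings} is solvable in linear time.
\end{theorem}

Say that a set of edges \emph{hits} a family of matchings if it contains an edge of each of them. To prove that the $k$ matchings found by the algorithm form a largest collection, we show that some $k$ edges hit all stable matchings. So we also obtain the following result of Fleiner, Frank and Kir\'aly.

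\begin{corollary}[{unweighted case of \cite[Corollary~3.6]{FFK}}]\label{cor:minmax}
If $G$ has at least one edge, then the maximum number of pairwise disjoint stable matchings equals the minimum number of edges that hit all stable matchings.
\end{corollary}

\subsection{Related Work}

\paragraph*{Earlier proofs.}
Ganesh et al.~\cite{GHNP} repeatedly compute a man-optimal stable matching and delete its edges, until they reach a matching that meets the woman-optimal one. Their proof of optimality has two stages. An exchange argument shows that the output is a longest chain of disjoint matchings in the lattice of stable matchings. A theorem of Teo and Sethuraman~\cite{TS} then converts an arbitrary disjoint collection into such a chain.

De Berg, L\'opez Mart\'inez and Spieksma~\cite{BLS} extend this greedy strategy to other problems whose solutions form a distributive lattice. In their setting a collection can be sorted into a chain by repeated meets and joins. Fleiner, Frank and Kir\'aly~\cite{FFK} use the lattice to represent stable matchings as cuts in an auxiliary digraph. A shortest path computation in that digraph gives a weighted min--max theorem and a strongly polynomial algorithm.

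\paragraph*{Relation to this proof.}
The greedy strategy below is that of~\cite{GHNP}, written in terms of proposals and with a different stopping rule. Resuming deferred acceptance after breaking an engagement is an idea of McVitie and Wilson~\cite{MW}; see also Cai and Thomas~\cite{CT}. That a hitting set certifies optimality is known from~\cite{FFK}.

Our contribution is the invariant in Lemma~\ref{lem:invariant}, which obtains the hitting set directly from the sequence of rejections. It extends Gale and Shapley's proof that no man is rejected by a partner he has in some stable matching~\cite{GS}; their statement is its case $i=0$. The invariant replaces both stages of the argument in~\cite{GHNP}. We never rearrange a collection of matchings, and we need no meets or joins, rotations, auxiliary digraph or woman-optimal matching. The only structural fact used is the classical Lemma~\ref{lem:two}, which also underlies the standard proof of the lattice theorem. We prove it in full.

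\section{Preliminaries}\label{sec:prelim}

Part~(a) of the next lemma can be found in Gale and Sotomayor~\cite{GaSo} and part~(b) in Knuth~\cite{Knuth}; see also~\cite[Chapter~1]{GI}. One count proves both.

\begin{lemma}\label{lem:two}
Let $N$ and $N'$ be stable matchings.
\begin{enumerate}
\item[(a)] $N$ and $N'$ match the same vertices.
\item[(b)] If $mw\in N'$ and $m$ prefers $N(m)$ to $w$, then $w$ prefers $m$ to $N(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H$ consist of the edges that lie in exactly one of $N$ and $N'$, and let $n_j$ be the number of vertices of degree $j$ in $H$. Each vertex of degree two places a token on the worse of its two edges. Every edge of $H$ receives a token: it does not block the other matching, so one of its ends prefers its edge in that matching. But there are $n_2$ tokens and $n_2+n_1/2$ edges. Hence $n_1=0$, which gives~(a), and every edge receives exactly one token. In~(b), $m$ places his token on $mw$, so $w$ places hers on her edge in $N$.
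\end{proof}

\section{Finding Disjoint Stable Matchings}\label{sec:algorithm}

If $G$ has no edges, we return its only matching, the empty one. From now on $E\neq\emptyset$, so the empty matching is not stable.

Algorithm~\ref{alg:main} runs deferred acceptance. Whenever the proposals come to an end, it outputs the engaged pairs, breaks all engagements and carries on. Nobody forgets the past: the men continue down their lists, and a woman accepts only a proposal that beats all her earlier ones. A person who is not engaged is \emph{free}, and rejecting a fianc\'e ends the engagement.

\begin{algorithm}[hbt]
\caption{Disjoint Stable Matchings}\label{alg:main}
\textbf{Input:} An instance $G$ with at least one edge. Initially everyone is free.\\
\textbf{Output:} A largest collection of pairwise disjoint stable matchings.
\begin{algorithmic}[1]
\Loop
  \While{some free man $m$ has not yet proposed to every woman on his list}
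    \State $m$ proposes to the best woman $w$ to whom he has not yet proposed
    \If{$w$ has ever had a proposal from a man she prefers to $m$}
      \State $w$ rejects $m$ \Comment{\emph{ordinary} rejection}
    \Else
      \State $w$ rejects her fianc\'e, if she has one \Comment{\emph{ordinary} rejection}
      \State $w$ becomes engaged to $m$
    \EndIf
  \EndWhile
  \State \textbf{if} some woman who has had a proposal is free \textbf{then stop}\label{line:test}
  \State output the set of engaged pairs\label{line:output}
  \State every engaged woman rejects her fianc\'e\label{line:force} \Comment{\emph{forced} rejections}
\EndLoop
\end{algorithmic}
\end{algorithm}

Two properties follow directly from the rules.
\begin{enumerate}
\item[(P1)] A man proposes in order of preference, and only after his previous proposal has been rejected. So once he has proposed to $w$, every woman he prefers to $w$ has rejected him.
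\item[(P2)] An engaged woman is engaged to the best man who has ever proposed to her. A woman who rejects $m$ in an ordinary rejection has had a proposal from a man she prefers to $m$.
\end{enumerate}

\begin{lemma}\label{lem:stable}
Algorithm~\ref{alg:main} stops and outputs at least one matching. The matchings it outputs are stable and pairwise disjoint.
\end{lemma}

\begin{proof}
Let $M$ be an output, and suppose that $m$ prefers $w$ to $M(m)$. Then $m$ has proposed to $w$, by (P1) if he is engaged, and because the while loop has ended if he is free. The algorithm did not stop in line~\ref{line:test}, so $w$ is engaged. By (P2) she prefers $M(w)$ to $m$. Thus $M$ is stable, and in particular nonempty.

Every pair that is output is then broken up, and no proposal is ever repeated. So the outputs are disjoint and the algorithm stops. Until the first forced rejection, every woman who has had a proposal is engaged, so the algorithm does not stop before its first output.
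\end{proof}

We turn to optimality. At any moment of the run, say that a man $m$ has \emph{lost} a stable matching $N$ if $N(m)$ is a woman who has already rejected him. Let $L(m)$ be the set of stable matchings that he has lost. For every stable matching $N$,
\begin{equation}\tag{$*$}\label{eq:star}
\text{if $m$ has proposed to $w$, and $w$ prefers $m$ to $N(w)$, then $N\in L(m)$.}
\end{equation}
Indeed, $mw$ is not in $N$ and does not block it. So $m$ prefers $N(m)$ to $w$, and (P1) applies.

The next lemma is the heart of the proof. A man can be rejected many times between two outputs, but he can then reuse the hitting set of a rival. Appendix~\ref{app:example} shows this on a small instance.

\begin{lemma}\label{lem:invariant}
Whenever exactly $i$ matchings have been output, each set $L(m)$ can be hit by at most $i$ edges.
\end{lemma}

\begin{proof}
We use induction along the run, treating lines~\ref{line:output} and~\ref{line:force} as one step. Initially every $L(m)$ is empty. The set $L(m)$ changes only when some woman $w$ rejects $m$, and it then gains exactly the stable matchings that contain $mw$.

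In lines~\ref{line:output} and~\ref{line:force}, $i$ increases by one and each man $m$ is rejected by at most one woman $w$. It suffices to add $mw$ to his hitting set.

Now consider an ordinary rejection of $m$ by $w$. If no stable matching contains $mw$, then nothing changes, so assume that one does. By (P2), $w$ has had a proposal from a man $m'$ whom she prefers to $m$. We claim that after the rejection
\[
L(m)\subseteq L(m').
\]
This completes the induction, since the rejection does not change $L(m')$.

Let $N\in L(m)$. Since $w$ is the last woman to whom $m$ has proposed, either $N(m)=w$ or $m$ prefers $N(m)$ to $w$. In the first case $N(w)=m$. In the second, $w$ prefers $m$ to $N(w)$ by Lemma~\ref{lem:two}(b). In both cases $w$ prefers $m'$ to $N(w)$, so $N\in L(m')$ by~\eqref{eq:star}.
\end{proof}

\begin{lemma}\label{lem:end}
When the algorithm stops, some man has lost every stable matching.
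\end{lemma}

\begin{proof}
Let $M_1$ be the first output. By Lemma~\ref{lem:two}(a), every stable matching matches the same vertices as $M_1$. If some man has proposed to a woman who is unmatched in $M_1$, then he has lost every stable matching by~\eqref{eq:star}.

Otherwise, proposals have gone only to the $|M_1|$ women matched in $M_1$. One of them is free, because the algorithm stopped. So fewer than $|M_1|$ men are engaged, and some man matched in $M_1$ is free. As the while loop has ended, every woman on his list has rejected him. He is matched in every stable matching, so he has lost them all.
\end{proof}

\begin{theorem}\label{thm:correct}
If Algorithm~\ref{alg:main} outputs $k$ matchings, then some set of at most $k$ edges hits all stable matchings of $G$. Consequently, $G$ has no more than $k$ pairwise disjoint stable matchings.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:invariant} to the man given by Lemma~\ref{lem:end}. An edge lies in at most one member of a disjoint collection, so no such collection is larger than a hitting set.
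\end{proof}

By Lemma~\ref{lem:stable}, the output is therefore a largest disjoint collection, and Corollary~\ref{cor:minmax} follows as well.

\paragraph*{Time complexity.}
First label each entry $w$ of each man $m$'s list with the position of $m$ in $w$'s list. This takes linear time: one pass over the women's lists distributes the positions into a bucket for each man, and each man in turn copies his bucket into a shared array indexed by the women and reads off his labels.

Keep a stack of the free men whose lists are not exhausted, and a pointer into each man's list. For each woman, keep her fianc\'e and the position of her best proposer so far. A proposal or a rejection then takes constant time, and there are at most $|E|$ of each.

Lines~\ref{line:test}--\ref{line:force} are carried out by scanning a list of the women who have had a proposal. Unless the algorithm stops, each of these women makes a forced rejection, which pays for the scan. The final scan takes $O(|V|)$ time. The total is $O(|V|+|E|)$, and Theorem~\ref{thm:main} is proved.

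\section{Conclusion}\label{sec:conclusion}

The greedy algorithm for disjoint stable matchings is optimal because an ordinary rejection never increases the number of edges needed to hit the lost matchings of every single man, while a round of forced rejections increases it by at most one. These hitting sets belong to the analysis only. The algorithm does not compute them, and it never has to decide whether a rejected edge lies in a stable matching. Bipartiteness is essential for the theorem: in the stable roommates problem, Antony and Borse~\cite{AB} show that deciding whether two disjoint stable matchings exist is already NP-complete.

\appendix
\section{An Example}\label{app:example}

Consider the following lists, written from best to worst.
\[
\begin{array}{ll@{\qquad\qquad}ll}
m_1: & w_1,\ w_2       & w_1: & m_3,\ m_2,\ m_1\\
m_2: & w_2,\ w_1,\ w_3 & w_2: & m_1,\ m_2\\
m_3: & w_3,\ w_1       & w_3: & m_2,\ m_3
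\end{array}
\]
The stable matchings are the three perfect matchings
\[
A=\{m_1w_1,m_2w_2,m_3w_3\},\qquad
B=\{m_1w_2,m_2w_1,m_3w_3\},\qquad
C=\{m_1w_2,m_2w_3,m_3w_1\}.
\]
The algorithm first outputs $A$. After the forced rejections, $L(m_2)=\{A\}$ is hit by $m_2w_2$, and $L(m_3)=\{A,B\}$ is hit by $m_3w_3$.

Next $w_1$ rejects $m_2$ in favor of $m_3$, so $m_2$ loses $B$ too. His hitting set does not have to grow: since $L(m_2)\subseteq L(m_3)$, he replaces it by $\{m_3w_3\}$.

The algorithm then outputs $C$, and stops after the forced rejections. By now $m_2$ has lost all three stable matchings, each to a different rejection. The two edges $m_3w_3$ and $m_2w_3$ hit them all, which certifies that $\{A,C\}$ is a largest disjoint collection.

\end{document}
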